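# Dominant Z-Eigenpairs of Tensor Kronecker Products with a Large Gaussian Factor: A Sharp Bound and Applications to Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant Z-eigenvalue of a Kronecker product of symmetric tensors is the product of the dominant eigenvalues of the factors when one factor is nonnegative. With signed entries it can be larger. We show that a large Gaussian factor restores the product rule. Fix the order $k\ge3$. Our main theorem bounds the dominant eigenvalue of a sum of Kronecker products of deterministic $r$-dimensional tensors with independent $n$-dimensional Gaussian tensors, for $r^2\log n=o(n)$. It is a tensor analog of the Haagerup–Thorbjørnsen inequality, and its leading constant, the ground state energy of the spherical $k$-spin glass, is optimal. As a consequence, with high probability a symmetric Gaussian tensor obeys the product rule, within a factor $1+\varepsilon$, simultaneously for all symmetric partners of dimension up to $n^{1/(k-1)}/\operatorname{polylog}n$. This exponent cannot be raised. For almost every fixed partner, with high probability the rule is exact and every eigenvector near the top of the spectrum is a Kronecker product.

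## 1. Introduction

The spectrum of a matrix Kronecker product can be read off from its factors, and it is natural to want the same for tensors. Colley, Nassar, and Gleich (2023) state that the dominant Z-eigenpair of $\mathcal B\otimes\mathcal A$ is the Kronecker product of the dominant eigenpairs of the symmetric tensors $\mathcal B$ and $\mathcal A$. They use this to accelerate higher-order graph matching, find no exceptions in experiments on random tensors, and ask when a Kronecker product creates no new eigenvectors.

The statement needs a hypothesis. Its proof bounds a sum term by term, and the coefficients in that sum are the entries of $\mathcal B$. This is valid when $\mathcal B$ is nonnegative, which covers the graph matching application. Now let $\mathcal C$ be the symmetric $2\times2\times2$ tensor with $\mathcal Cx^3=x_1^3-3x_1x_2^2$. On the unit circle this polynomial is $\cos3t$, so the dominant eigenvalue is $1$. However, $\mathcal C\otimes\mathcal C$ takes the value $4/2^{3/2}=\sqrt2$ at the unit vector $\operatorname{vec}(I)/\sqrt2$. Both the nonnegative case and failures of this kind are known in quantum information (Werner and Holevo, 2002; Zhu et al., 2010). What remains is the question behind the experiments: do typical signed tensors decouple?

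We answer it when one factor is Gaussian and much larger than the other. The answer comes from a bound for sums $\sum_a\mathcal B_a\otimes\mathcal G_a$ with independent Gaussian tensors $\mathcal G_a$. For matrices, such sums obey a Khintchine inequality whose sharp constant is the edge of the semicircle law (Haagerup and Thorbjørnsen, 1999). This is a starting point for the modern theory of structured random matrices (Bandeira et al., 2023). For tensors, the general bounds we know do not have sharp leading constants (Latała, 2006; Bandeira et al., 2024; Boedihardjo, 2024). Sharp constants are known for special coefficient patterns (Auffinger et al., 2013; Subag, 2017; Kivimae, 2023; Dartois and McKenna, 2024; Bates and Sohn, 2025). General coefficients give a non-convex vector spin glass, for which Mourrat (2023) bounds the free energy through an infinite-dimensional Hamilton–Jacobi equation when the coefficients are fixed.

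After the preliminaries (§2), we establish three results. In each, the order $k\ge3$ is fixed, the Gaussian tensors have dimension $n\to\infty$, and their partners have dimension $r$.

1. **A sharp Khintchine inequality for tensors** (Theorem 3.8). It holds for arbitrary deterministic coefficients with $r^2\log n=o(n)$, and its leading constant is optimal.
2. **The threshold for decoupling with every partner** (Theorem 4.1). With high probability, a symmetric Gaussian $\mathcal A$ satisfies $\|\mathcal B\otimes\mathcal A\|\le(1+\varepsilon)\|\mathcal B\|\|\mathcal A\|$ for all symmetric $\mathcal B$ with $r^{k-1}\le n/\operatorname{polylog}n$, even those chosen after seeing $\mathcal A$. This fails once $r^{k-1}$ is a large multiple of $n$.
3. **Exact decoupling** (Theorem 4.2). If $\mathcal B$ is fixed, symmetric, and has a unique dominant eigenvector up to sign, then with high probability no new eigenvectors emerge near the top of the spectrum.

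The main proof counts eigenvectors with the Kac–Rice formula. It treats the determinant through a Dyson equation, as in Ben Arous et al. (2022) and Huang and Sellke (2023). The new step is a matrix inequality (Lemma 3.5). It shows that, above one universal level, the exponential growth rate of the count is negative for every choice of coefficients and every shape of eigenvector.

## 2. Definitions & Preliminaries

### 2.1. General notation

We fix $k\ge3$ and write $\kappa=k-1$. The constants $c$, $C$, and those in $O(\cdot)$ depend only on $k$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, its norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. *With high probability* means with probability tending to one as $n\to\infty$.

An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$. We call this Gaussian concentration. It applies to any maximum of centered Gaussian linear forms with variances at most $L^2$.

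### 2.2. Tensor notation and tensor eigenvectors

Tensors are real, cubical, have $k$ modes, and are written with calligraphic letters. We write $\mathcal A(x_1,\dots,x_p)$ for the contraction with $p$ vectors, and $\mathcal Ax^p$ when these agree. The tensor $\mathcal E_{\mathbf i}$ has a one in position $\mathbf i$ and zeros elsewhere.

A Z-eigenpair of a symmetric tensor is a real pair $(\lambda,x)$ with $\mathcal Ax^{k-1}=\lambda x$ and $\|x\|=1$. It is *dominant* if $|\lambda|$ is largest. The spectral norm $\|\mathcal A\|$ is the maximum of $|\mathcal A(x_1,\dots,x_k)|$ over unit vectors. For symmetric $\mathcal A$, Banach (1938) proved that $\|\mathcal A\|=\max_{\|x\|=1}|\mathcal Ax^k|$, which is the magnitude of the dominant eigenvalue.

A *Gaussian tensor* $\mathcal G$ has independent standard normal entries. A *symmetric Gaussian tensor* $\mathcal A$ is the average of $\mathcal G$ over all permutations of its modes.

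### 2.3. Kronecker products of tensors and vectorization

Let $\mathcal A$ have dimension $n$ and $\mathcal B$ have dimension $r$. The tensor $\mathcal B\otimes\mathcal A$ acts on vectorized $n\times r$ matrices, with

$$
(\mathcal B\otimes\mathcal A)\operatorname{vec}(X)^k=\sum_{\mathbf i\in[r]^k}B(\mathbf i)\,\mathcal A\big(X(:,i_1),\dots,X(:,i_k)\big)=\langle\mathcal B,\ \mathcal A\times_1X\cdots\times_kX\rangle .
$$

Rank-one matrices show that $\|\mathcal B\otimes\mathcal A\|\ge\|\mathcal B\|\|\mathcal A\|$. If $\mathcal B$ is symmetric, this polynomial does not change when a Gaussian tensor is replaced by its symmetrization.

### 2.4. The ground state constant

For $s>0$ define

$$
\varphi(s)=s-1-\log s,\qquad \chi(s)=\frac{1-s+s\log s}{s-1-\log s},\qquad\chi(1)=1 .
$$

These functions satisfy

$$
(1-s)^2=\varphi(s)\,\big(s+\chi(s)\big). \tag{2.1}
$$

**Lemma 2.1.**

*(a) The function $\chi$ is positive, strictly increasing, and operator monotone, with $\chi(0+)=0$.*

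*(b) The ratio $\chi(s)/s$ has a negative derivative and tends to infinity as $s\to0$.*

*(c) If $0<s\le1$ and $\tau>0$, then $\chi(s\tau)\chi(s/\tau)\ge\chi(s)^2$.*

The proof is in §A.1. By the lemma, there is a unique $s_*\in(0,1)$ with $\chi(s_*)=\kappa s_*$. Set

$$
g_*=\sqrt{\kappa s_*}<1,\qquad y_*=g_*+1/g_*>2,\qquad E_k=y_*\sqrt{\kappa/k}.
$$

For example, $E_3\approx1.657$ and $E_4\approx1.794$. Auffinger et al. (2013) and Subag (2017) show that a symmetric Gaussian tensor satisfies

$$
\|\mathcal A\|/\sqrt n\to E_k\quad\text{in probability.} \tag{2.2}
$$

They define the limit as the zero of a complexity function. At the energy $(1+\kappa s)/\sqrt{ks}$, with $0<s<1/\kappa$, that function equals $\frac12[\varphi(s)-(1-s)^2/(ks)]$. So (2.1) shows that the two definitions agree.

## 3. The dominant eigenvalue of a sum of Gaussian Kronecker products

The goal of this section is Theorem 3.8, which bounds

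$$
f(X)=\sum_a(\mathcal B_a\otimes\mathcal G_a)\operatorname{vec}(X)^k\qquad\text{on the sphere }\|X\|_F=1. \tag{3.1}
$$

Here the $\mathcal G_a$ are independent Gaussian tensors of dimension $n$. The $\mathcal B_a$ form a finite list of deterministic tensors of dimension $r$, which need not be symmetric.

### 3.1. Existing lemmas in our notation

The first lemma is the Kac–Rice formula on the sphere (Azaïs and Wschebor, 2009, Chapter 6).

**Lemma 3.1.** *Let $h$ be a centered Gaussian polynomial whose gradient has a density $p_x$ at each unit vector $x$. Let $\nabla_\perp^2h(x)$ be the Euclidean Hessian compressed to $x^\perp$. The expected number of solutions of $\nabla h(x)=yx$, $\|x\|=1$, that satisfy a Borel condition $\Omega$ on $(x,y,\nabla^2h(x))$ is*

$$
\int_{\|x\|=1}\int_{\mathbb R}p_x(yx)\ \mathbb E\Big[\,|\det(yI-\nabla_\perp^2h(x))|\,1_\Omega\ \Big|\ \nabla h(x)=yx\Big]\,dy\,dx .
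$$

The second compares a Gaussian matrix with its free model. The estimate is Corollary 2.9 of Bandeira et al. (2023), and the equation is the matrix Dyson equation (Haagerup and Thorbjørnsen, 2005).

**Lemma 3.2.** *Let $H$ be a symmetric $d\times d$ matrix that is a linear function of a standard Gaussian vector, and is $v$-Lipschitz in the Frobenius norm. Suppose $\mathbb EH^2\preceq I$. The spectral law $\mu_H$ of its free model is supported in $[-2,2]$, and every smooth compactly supported $\psi$ satisfies*

$$
\Big|\mathbb E\operatorname{tr}\psi(H)-d\int\psi\,d\mu_H\Big|\le C_\psi\,d\,v^2 .
$$

*If $y=g+1/g$ with $0<g<1$, then $d\int(y-t)^{-1}d\mu_H(t)=\operatorname{tr}N$, where $N^{-1}+\mathbb E[HNH]=yI$ and $0\prec N\preceq gI$.*

The third is due to Hansen (1980).

**Lemma 3.3.** *If $\rho\ge0$ is operator monotone on $[0,\infty)$, $T\succeq0$, and $\|K\|\le1$, then $K^T\rho(T)K\preceq\rho(K^TTK)$.*

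### 3.2. A matrix inequality

This subsection is deterministic. We begin by merging two bounds on a quadratic form into one, in the manner of interpolation between quadratic norms (Donoghue, 1967).

**Lemma 3.4.** *Let $\mathsf J$ and $\mathsf S\succ0$ be self-adjoint operators on a Euclidean space, and let $0<s_0\le1$. If $\pm\mathsf J\preceq\kappa s_0$ and $\pm\mathsf J\preceq\kappa\mathsf S$, then*

$$
\mathsf J\preceq\theta\,\chi(\mathsf S),\qquad\text{where }\theta=\kappa s_0/\chi(s_0).
$$

*Proof.* Put $\mathsf K=\mathsf J/(\kappa s_0)$, $\mathsf T=\mathsf S/s_0$, and $\rho(\tau)=\chi(s_0\tau)/\chi(s_0)$. For $\mathsf P\succ0$, the conditions $\pm\mathsf K\preceq\mathsf P$ and $\mathsf K\mathsf P^{-1}\mathsf K\preceq\mathsf P$ are equivalent. Thus $\|\mathsf K\|\le1$ and $\mathsf K\mathsf T^{-1}\mathsf K\preceq\mathsf T$. Lemma 2.1(c), Lemma 3.3, and operator monotonicity give, in that order,

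$$
\mathsf K\rho(\mathsf T)^{-1}\mathsf K\preceq\mathsf K\rho(\mathsf T^{-1})\mathsf K\preceq\rho(\mathsf K\mathsf T^{-1}\mathsf K)\preceq\rho(\mathsf T).
$$

Hence $\mathsf K\preceq\rho(\mathsf T)$. ∎

**The Dyson equation.** Let $\eta$ be a self-adjoint, order-preserving linear map on symmetric $r\times r$ matrices with $\eta(I)\preceq I$. Let $y=g+1/g$ with $0<g<1$. The map $M\mapsto(yI-\eta(M))^{-1}$ sends $\{0\preceq M\preceq gI\}$ into itself and contracts the operator norm by $g^2$. So there is a unique solution of

$$
M^{-1}+\eta(M)=yI,\qquad 0\prec M\preceq gI. \tag{3.2}
$$

It is a critical point of

$$
\Psi_\eta(P)=-\log\det P+y\operatorname{tr}P-r-\tfrac12\langle P,\eta(P)\rangle .
$$

The eigenvalues of $\eta$ are at most one, so $\Psi_\eta$ is convex on $\{0\prec P\preceq I\}$ and $M$ minimizes it there. By (3.2), the minimum value is

$$
L(\eta,y)=-\log\det M+\tfrac12\langle M,\eta(M)\rangle .
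$$

We call $\eta$ a *covariance map* if $\eta(R)=\sum_lK_lRK_l^T$ for a list of $r\times r$ matrices $K_l$ that is permuted by transposition. Such a map is self-adjoint and order-preserving. Given $Q\succ0$ with $W=\eta(Q)\succ0$, define

$$
\nu(Z)=\tfrac1\kappa\operatorname{tr}(Z^TQ^{-1}ZW)+\langle Z^T,\eta(Z)\rangle ,\qquad Z\in\mathbb R^{r\times r},
$$

and

$$
\Sigma(\eta,Q,y)=r+\log\det(\kappa Q)-\log\det W+2L(\eta,y)+\inf_Z\big[\nu(Z)-2y\operatorname{tr}Z\big].
$$

We will see that $\Sigma/2$ controls the exponential growth rate of the number of eigenvectors with $X^TX=Q$.

**Lemma 3.5.** *Let $\eta$ be a covariance map with $\eta(I)\preceq I$, let $Q\succ0$ and $\eta(Q)\succ0$, and let $y\ge y_*$. Then*

$$
\Sigma(\eta,Q,y)\le-c\min(y-y_*,1),
$$

*where $c>0$ does not depend on $r$, $\eta$, or $Q$.*

*Proof.* Let $M$ solve (3.2), and rescale by setting

$$
\hat K_l=M^{1/2}K_lM^{1/2},\qquad \hat Q=M^{-1/2}QM^{-1/2},\qquad \hat W=M^{1/2}WM^{1/2}.
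$$

The covariance map $\hat\eta$ of the list $\hat K_l$ satisfies

$$
\hat\eta(\hat Q)=\hat W,\qquad \hat\eta(I)=yM-I\preceq g^2I. \tag{3.3}
$$

On the space of all $r\times r$ matrices, define the self-adjoint operators

$$
\mathsf S(D)=\tfrac1\kappa\hat Q^{-1}D\hat W,\qquad \mathsf J(D)=\hat\eta(D^T).
$$

The first is a relative modular operator, the device Petz (1986) uses to compare matrices that do not commute. Let $(q_i,e_i)$ and $(w_j,e'_j)$ be orthonormal eigenpairs of $\hat Q$ and $\hat W$. The spectral measure $\mu$ of $\mathsf S$ at the matrix $I$ puts mass $\langle e_i,e'_j\rangle^2$ at $w_j/(\kappa q_i)$. Thus $\mu$ has total mass $r$, and

$$
-\int\log s\,d\mu=\log\det(\kappa Q)-\log\det W-2\log\det M .
$$

Take $Z=M^{1/2}(I+D)M^{1/2}$. Then

$$
\begin{aligned}
\nu(Z)&=\langle I+D,\mathsf S(I+D)\rangle+\operatorname{tr}\hat\eta(I)+2\langle D,\hat\eta(I)\rangle+\langle D,\mathsf JD\rangle,\\
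y\operatorname{tr}Z&=\langle I+D,\ I+\hat\eta(I)\rangle,\\
\langle M,\eta(M)\rangle&=\operatorname{tr}\hat\eta(I).
\end{aligned}
$$

When we substitute these into $\Sigma$, all terms containing $\hat\eta(I)$ cancel. For every $D$ we obtain

$$
\Sigma\le\int\varphi\,d\mu-2\langle D,(1-\mathsf S)I\rangle+\langle D,(\mathsf S+\mathsf J)D\rangle. \tag{3.4}
$$

Next we bound $\mathsf J$. For any $P\succ0$,

$$
\langle D,\mathsf JD\rangle=\sum_l\operatorname{tr}\Big[(P^{-1/2}D\hat K_lP^{1/2})(P^{-1/2}D\hat K_l^TP^{1/2})\Big].
$$

Since transposition permutes the list, the Cauchy–Schwarz inequality gives

$$
|\langle D,\mathsf JD\rangle|\le\operatorname{tr}\big(D^TP^{-1}D\,\hat\eta(P)\big).
$$

The choices $P=I$ and $P=\hat Q$, together with (3.3), show that $\pm\mathsf J\preceq g^2$ and $\pm\mathsf J\preceq\kappa\mathsf S$. Lemma 3.4 with $s_0=g^2/\kappa$ therefore gives $\mathsf J\preceq\theta\chi(\mathsf S)$. Because $y\ge y_*$, we have $s_0\le s_*$. By Lemma 2.1(b), $\theta$ equals one at $y_*$ and has a negative derivative in $y$. Hence $1-\theta\ge c\min(y-y_*,1)$.

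Now choose $D=(\mathsf S+\theta\chi(\mathsf S))^{-1}(1-\mathsf S)I$ in (3.4). By (2.1),

$$
\Sigma\le\int\Big[\varphi(s)-\frac{(1-s)^2}{s+\theta\chi(s)}\Big]d\mu=-(1-\theta)\int\frac{\varphi(s)\chi(s)}{s+\theta\chi(s)}\,d\mu .
$$

The last integrand is nonnegative. For $s\le s_*$ we have $\chi(s)\ge s$, so it is at least $\varphi(s_*)/2$ there. Finally, if $q_1$ is the largest eigenvalue of $\hat Q$, then (3.3) gives $\hat W\preceq g^2q_1I$. The atoms of $\mu$ with $i=1$ thus lie in $(0,s_0]$, and their total mass is one. It follows that $\Sigma\le-(1-\theta)\varphi(s_*)/2$. ∎

### 3.3. The gradient and the Hessian

We return to (3.1) and assume $r\le n/2$. Its covariance is $\mathbb Ef(X)f(Y)=\sum_a\langle\mathcal B_a,(X^TY)^{\otimes k}\mathcal B_a\rangle$. This does not change if each $\mathcal B_a$ is replaced by its $k!$ mode permutations, each divided by $\sqrt{k!}$. After this replacement, the multilinear form

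$$
\xi(R_1,\dots,R_k)=\sum_a\langle\mathcal B_a,(R_1\otimes\cdots\otimes R_k)\mathcal B_a\rangle
$$

is symmetric in its arguments.

Fix $X$ on the sphere, and let $Q=X^TX$ have eigenpairs $(q_i,e_i)$. Define $\eta=\eta_Q$ by

$$
\langle R,\eta(R')\rangle=\xi(R,R',Q,\dots,Q).
$$

This is a covariance map. Its list consists of the matrices $\sqrt{q_{i_3}\cdots q_{i_k}}\,\mathcal B_a(\cdot,\cdot,e_{i_3},\dots,e_{i_k})$.

Normalize $h=f/\sqrt{nk\kappa}$, and suppose that $X$ has rank $r$. We find the covariances of the derivatives of $h$ by expanding $\xi(R,\dots,R)$ at

$$
R=(X+sU)^T(X+tV)=Q+sU^TX+tX^TV+st\,U^TV. \tag{3.5}
$$

**The gradient.** With $W=\eta(Q)$, the coefficient of $st$ gives

$$
n\,\mathbb E[\partial_Uh\,\partial_Vh]=\tfrac1\kappa\langle U^TV,W\rangle+\langle U^TX,\eta(X^TV)\rangle. \tag{3.6}
$$

Let $\mathbb T=\{U:X^TU=0\}$, which we identify with $\mathbb R^{(n-r)\times r}$. By (3.6), the components of $\nabla h(X)$ in $\mathbb T$ and $\mathbb T^\perp$ are independent. The first has $n-r$ independent rows with covariance $W/(\kappa n)$. The space $\mathbb T^\perp$ consists of the matrices $U=XQ^{-1}Z$, and for these $\operatorname{Var}(\partial_Uh)=\nu(Z)/n$.

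**The Hessian.** Let $H$ be the compression of $\nabla^2h(X)$ to $\mathbb T$. If $U\in\mathbb T$, the coefficient of $s^2t$ vanishes for every $V$. So $H$ is independent of $\nabla h(X)$. If $U,V\in\mathbb T$, the coefficient of $s^2t^2$ gives

$$
\mathbb E[\partial_U^2h\,\partial_V^2h]=\tfrac2n\langle U^TV,\eta(U^TV)\rangle .
$$

Thus $H$ has the law of

$$
\frac1{\sqrt{2n}}\sum_l\big(K_l\otimes\Gamma_l+K_l^T\otimes\Gamma_l^T\big), \tag{3.7}
$$

where the $\Gamma_l$ are independent $(n-r)\times(n-r)$ matrices with independent standard normal entries.

**Lemma 3.6.** *If $\eta(I)\preceq I$ and $y\ge y_*$, then*

$$
\mathbb E\big[\det(yI-H)\,1\{0\preceq yI-H\preceq kyI\}\big]\le\exp\big((n-r)L(\eta,y)+O(r^2)\big).
$$

*Proof.* Fix a smooth compactly supported $\psi$ that equals $\log(1-t)$ on $[-\kappa,2/y_*]$ and is at least $\log(1-t)$ on $[2/y_*,1)$. With $d=(n-r)r$, the variable inside the expectation is at most $y^d\exp(\operatorname{tr}\psi(H/y))$.

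Since $\sum_l\|K_l\|_F^2=\operatorname{tr}\eta(I)\le r$, the matrix (3.7) is $v$-Lipschitz with $v^2=2r/n$. So $\operatorname{tr}\psi(H/y)$ has Lipschitz constant $O(v\sqrt d)=O(r)$. By Gaussian concentration, replacing it by its mean costs a factor $e^{O(r^2)}$.

For symmetric $P$, (3.7) gives $\mathbb E[H(P\otimes I)H]=\tilde\eta(P)\otimes I$, where

$$
\tilde\eta(P)=\frac{n-r}n\,\eta(P)+\frac1n\sum_lK_lPK_l .
$$

This map is self-adjoint. For $P\succeq0$, summing $(K_l\pm K_l^T)P(K_l\pm K_l^T)^T\succeq0$ over $l$ yields

$$
\Big(1-\frac{r+1}n\Big)\eta(P)\preceq\tilde\eta(P)\preceq\eta(P). \tag{3.8}
$$

In particular $\mathbb EH^2\preceq I$. Applying Lemma 3.2 to $H/y$, we get

$$
d\log y+\mathbb E\operatorname{tr}\psi(H/y)=d\int\log(y-t)\,d\mu_H(t)+O(r^2).
$$

By uniqueness, the matrix $N$ that Lemma 3.2 associates with $H$ is $\tilde M\otimes I$, where $\tilde M$ solves (3.2) for $\tilde\eta$. Therefore $d\int\log(y-t)\,d\mu_H$ and $(n-r)L(\tilde\eta,y)$ have the same derivative in $y$, namely $(n-r)\operatorname{tr}\tilde M$. Both are $d\log y+o(1)$ as $y\to\infty$, so they are equal.

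Finally, let $M$ solve (3.2) for $\eta$. The minimum property and (3.8) give

$$
L(\tilde\eta,y)\le\Psi_{\tilde\eta}(M)\le L(\eta,y)+\frac{r(r+1)}{2n}. \qquad∎
$$

### 3.4. Dominant Z-eigenvalues

We call a point $X$ of the sphere a *peak at level $y$* if

$$
\nabla h(X)=yX\qquad\text{and}\qquad0\preceq yI-\nabla_\perp^2h(X)\preceq kyI .
$$

A maximizer of $|h|$ is a peak of $h$ or of $-h$ at level $y=k\max|h|$. The lower inequality is the second-order condition for a maximum. The upper one holds because Banach's theorem gives $\|\nabla^2h(X)\|\le\kappa y$.

**Lemma 3.7.** *Let $r\le n/2$ and $0<\delta\le1$. Suppose that the list $\mathcal B_a$ includes $\epsilon_0\mathcal E_{\mathbf i}$ for every $\mathbf i\in[r]^k$, where $\epsilon_0\ge n^{-2}$. The expected number of peaks with $\eta_Q(I)\preceq I$ and level in $[y_*+\delta,n^k]$ is at most*

$$
\exp(Cr^2\log n-cn\delta).
$$

*Proof.* The tensors $\epsilon_0\mathcal E_{\mathbf i}$ contribute an independent summand of $f$ with covariance $\epsilon_0^2\langle X,Y\rangle^k$. So the covariance of $\nabla h(X)$ is at least $\epsilon_0^2/(\kappa n)$ times the identity. In particular $W\succ0$ and Lemma 3.1 applies. In its integral we may ignore the null set where $X$ has rank less than $r$.

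Put $p=(n-r)/2$. At the point $yX$, the component of the gradient in $\mathbb T$ is zero, and there its density is $(\kappa n/2\pi)^{pr}(\det W)^{-p}$. The component in $\mathbb T^\perp$ has dimension $r^2$, and $\langle yX,XQ^{-1}Z\rangle=y\operatorname{tr}Z$. Its density at $yX$ is therefore at most

$$
n^{O(r^2)}\exp\Big(\frac n2\inf_Z\big[\nu(Z)-2y\operatorname{tr}Z\big]\Big).
$$

The infimum is nonpositive, so we may replace $n/2$ by $p$.

The space $\mathbb T$ has codimension $r^2-1$ in $X^\perp$. At a peak, Fischer's determinant inequality gives

$$
\det(yI-\nabla_\perp^2h)\le(ky)^{r^2-1}\det(yI-H),
$$

and also $0\preceq yI-H\preceq kyI$. Since $H$ is independent of the gradient, Lemma 3.6 bounds the conditional expectation. Multiplying these estimates, the Kac–Rice integrand is at most

$$
n^{O(r^2)}\Big(\frac n{2\pi e}\Big)^{pr}(\det Q)^{-p}\exp\big(p\,\Sigma(\eta_Q,Q,y)\big).
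$$

By Lemma 3.5 the last factor is at most $e^{-cp\delta}$. The integral over $y$ costs at most $n^k$. The integral over $X$ is computed in §A.2:

$$
\int_{\|X\|_F=1}\det(X^TX)^{-p}\,dX=\Big(\frac{2\pi e}n\Big)^{pr}n^{O(r^2)}. \tag{3.9}
$$

This proves the lemma. ∎

**Theorem 3.8.** *Let $k\ge3$, $n\ge2$, and $r^2\log n\le cn$. Let $\mathcal B_a$ be deterministic tensors of dimension $r$ such that*

$$
\sum_a\|\mathcal B_a(v_1,\dots,v_{k-1})\|^2\le\sigma^2
$$

*for all unit vectors $v_j$ and every choice of the $k-1$ contracted modes. If $\mathcal G_a$ are independent Gaussian tensors of dimension $n$, then*

$$
\mathbb E\max_{\|X\|_F=1}\Big|\sum_a(\mathcal B_a\otimes\mathcal G_a)\operatorname{vec}(X)^k\Big|\le\sigma\Big(E_k\sqrt n+C+C\,\frac{r^2\log n}{\sqrt n}\Big).
$$

*For $t>0$, the maximum exceeds this bound by $\sigma t$ with probability at most $e^{-t^2/2}$.*

*Proof.* Scale so that $\sigma=1$, and append the tensors $n^{-1}\mathcal E_{\mathbf i}$ to the list. This raises $\sigma^2$ by at most $r/n^2$, and by Jensen's inequality it does not lower the expected maximum. Divide the new list by $\sqrt{1+r/n^2}$, a factor that the error terms absorb. We may thus assume both $\sigma=1$ and the hypothesis of Lemma 3.7.

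Since $Q$ is a convex combination of rank-one projections, every unit vector $v$ satisfies

$$
\langle vv^T,\eta_Q(I)\rangle=\xi(vv^T,I,Q,\dots,Q)\le1 .
$$

So $\eta_Q(I)\preceq I$ on the whole sphere. In the same way, $\operatorname{Var}f(X)\le\xi(I,Q,\dots,Q)\le1$.

Let $Y=k\max|h|$. We have

$$
\mathbb E\max f^2\le n^k\sum_a\|\mathcal B_a\|_F^2\le n^kr^{k-1},
$$

and so $\Pr(Y>n^k)\le2/n^2$. Apply Lemma 3.7 to $h$ and $-h$, with $\delta$ a large constant times $r^2\log n/n$. This gives $\Pr(Y\ge y_*+\delta)<1/2$. The median of $\max|f|=Y\sqrt{n\kappa/k}$ is therefore at most $(E_k+\delta)\sqrt n$. By Gaussian concentration, the mean is within $O(1)$ of the median and the tail bound holds. ∎

**Observations.** For one symmetric coefficient $\mathcal B$ we can take $\sigma=\|\mathcal B\|$. Combining the theorem with (2.2) and §2.3, any deterministic sequence of symmetric partners with $r^2\log n=o(n)$ satisfies

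$$
\|\mathcal B\otimes\mathcal A\|=(1+o(1))\,\|\mathcal B\|\,\|\mathcal A\|=(E_k+o(1))\sqrt n\,\|\mathcal B\| \tag{3.10}
$$

with high probability. Thus every single symmetric coefficient attains the constant $E_k$, and it cannot be lowered.

The theorem also covers independent entries with unequal variances. Divide $nr$ indices into $r$ groups of size $n$, and let $b(\mathbf i)$ depend only on the groups of $i_1,\dots,i_k$. Let $\sigma_b$ be the largest Euclidean norm of a fiber of $b$, and let $\gamma_{\mathbf i}$ be independent standard normals. Taking the $\mathcal B_a$ to be multiples of single-entry tensors gives, for $r^2\log n=o(n)$,

$$
\mathbb E\max_{\|x\|=1}\Big|\sum_{\mathbf i}b(\mathbf i)\,\gamma_{\mathbf i}\,x_{i_1}\cdots x_{i_k}\Big|\le(E_k+o(1))\,\sigma_b .
$$

For these block profiles, this is a tensor version of the sharp matrix bound of Bandeira and van Handel (2016).

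## 4. Decoupling via the eigenvalue bound

We use Theorem 3.8 in three ways. First we let the partner depend on the Gaussian factor. Then we pass from asymptotic equality of eigenvalues to exact factorization of eigenvectors. Last, we drop symmetry.

### 4.1. Every partner at once

**Theorem 4.1.** *Let $k\ge3$, and let $\mathcal A$ be a symmetric Gaussian tensor of dimension $n$.*

*(a) For each $\varepsilon>0$ there is a constant $K=K(k,\varepsilon)$ with the following property. If $r^{k-1}\le n/(\log n)^K$, then with high probability all symmetric tensors $\mathcal B$ of dimension $r$ satisfy*

$$
\|\mathcal B\|\,\|\mathcal A\|\le\|\mathcal B\otimes\mathcal A\|\le(1+\varepsilon)\|\mathcal B\|\,\|\mathcal A\| .
$$

*(b) If $n^{1/(k-1)}\le r\le n$, then with high probability some symmetric $\mathcal B\ne0$ of dimension $r$ satisfies*

$$
\|\mathcal B\otimes\mathcal A\|\ge c\sqrt{r^{k-1}/n}\ \|\mathcal B\|\,\|\mathcal A\| .
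$$

A direct union bound over $\mathcal B$ would require $r^k\ll n$. To reach the right exponent we separate the singular values of $X$ into scales and use concentration uniformly on each scale. This adapts an idea of Subag (2024).

*Proof.* For (b), let $\mathcal B$ be the leading $r$-dimensional subtensor of $\mathcal A$, and let $X$ be the first $r$ columns of the identity divided by $\sqrt r$. The value at $X$ is $\|\mathcal B\|_F^2/r^{k/2}$. The numerator is chi-squared with $\binom{r+k-1}k$ degrees of freedom, so the value is at least $cr^{k/2}$ with high probability. By (2.2), $\|\mathcal B\|\|\mathcal A\|=O(\sqrt{rn})$ with high probability.

For (a), fix an integer $m\ge2$, put $\Lambda=\log^5n$, and assume $r^{k-1}\le n/\Lambda^{m+1}$. Then $r^2\log n=o(n)$. Write $f_{\mathcal B}(X)=(\mathcal B\otimes\mathcal A)\operatorname{vec}(X)^k$, and consider tensors with $\|\mathcal B\|\le1$.

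**Separating the scales.** Split $[r]$ into the bands $\Lambda^j\le i<\Lambda^{j+1}$, and delete the bands whose index $j$ lies in one residue class modulo $m$. The remaining indices form at most $\log n$ runs $I_1<I_2<\cdots<I_J$. With $a_l=\min I_l$, we have

$$
\max I_{l-1}\le a_l/\Lambda,\qquad \max I_l\le\Lambda^ma_l .
$$

Take weights with $\sum_i\alpha_i^2\le1$ and $\alpha_i^2\le1/i$, and orthonormal vectors $u_i\in\mathbb R^n$. Using the coordinate vectors $e_i\in\mathbb R^r$, set

$$
X_l=\sum_{i\in I_1\cup\dots\cup I_l}\alpha_iu_ie_i^T,\qquad X_0=0 .
$$

The variance of $f_{\mathcal B}(X_l)-f_{\mathcal B}(X_{l-1})$ is a sum of terms $B(\mathbf i)^2\alpha_{i_1}^2\cdots\alpha_{i_k}^2$, each with an index in $I_l$. Every fiber of $\mathcal B$ has norm at most one, so this variance is at most $k/a_l$.

Let $\Phi_l$ be the maximum of this increment over the vectors $(u_i)_{i\in I_l}$, with the earlier vectors held fixed. By rotation invariance, $\mathbb E\Phi_l$ depends on $\mathcal B$ and $\alpha$ but not on the earlier vectors.

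**Uniform concentration.** The variable $\Phi_l$ depends on the earlier vectors, and on the weights and entries of $\mathcal B$ with indices up to $\max I_l$. These parameters lie in $[-1,1]$, and their number is at most

$$
na_l/\Lambda+2r^{k-1}\Lambda^ma_l\le3na_l/\Lambda .
$$

Nearby orthonormal frames differ by a rotation near the identity. Hence $\Phi_l$ is Lipschitz in the parameters with constant $n^{O(1)}\|\mathcal A\|_F$, and its mean is Lipschitz with constant $n^{O(1)}$. Also $\|\mathcal A\|_F\le n^k$ with high probability.

A net of inverse polynomial mesh has $\exp(O(na_l/\log^4n))$ points. At each point, Gaussian concentration gives

$$
\Pr\Big(|\Phi_l-\mathbb E\Phi_l|>\frac{\sqrt n}{\log^{3/2}n}\Big)\le2\exp\Big(-\frac{na_l}{2k\log^3n}\Big).
$$

So with high probability, $|\Phi_l-\mathbb E\Phi_l|\le2\sqrt n/\log^{3/2}n$ for all residue classes, all $l$, and all parameters. On this event,

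$$
\Big|\max_uf_{\mathcal B}(X_J)-\sum_l\mathbb E\Phi_l\Big|\le2\sqrt{n/\log n}\qquad\text{for all }\mathcal B,\alpha. \tag{4.1}
$$

For the upper bound we add the increments. For the lower bound we maximize them one after another.

For each fixed $\mathcal B$, the event (4.1) meets the event $\|\mathcal B\otimes\mathcal A\|\le(E_k+o(1))\sqrt n$ from Theorem 3.8, where the $o(1)$ is uniform in $\mathcal B$. So the deterministic number $\sum_l\mathbb E\Phi_l$ is at most $(E_k+o(1))\sqrt n$. Using (4.1) again, with high probability

$$
f_{\mathcal B}(X_J)\le(E_k+o(1))\sqrt n\qquad\text{for all }\mathcal B,\alpha,u\text{ and all residue classes}. \tag{4.2}
$$

**Restoring the deleted bands.** Take any $\mathcal B$ with $\|\mathcal B\|=1$. After rotating $\mathcal B$ and possibly changing its sign, we have $\|\mathcal B\otimes\mathcal A\|=f_{\mathcal B}(X)$ at a unit matrix $X=\sum_i\alpha_iu_ie_i^T$ with decreasing singular values $\alpha_i$. These satisfy $\alpha_i^2\le1/i$.

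Some residue class has $\|X-X_J\|_F^2\le1/m$. By Banach's theorem and a telescoping sum,

$$
f_{\mathcal B}(X_J)\ge(1-k/\sqrt m)\,\|\mathcal B\otimes\mathcal A\| .
$$

For large $m$, (4.2) and (2.2) give the result with $K=5(m+1)$. ∎

**Observations.** Let $\mathcal C$ be the two-dimensional symmetric tensor with $\mathcal Cx^k=\operatorname{Re}(x_1+\mathrm ix_2)^k$. It has norm one. For any real symmetric $\mathcal A$,

$$
\|\mathcal C\otimes\mathcal A\|=\max\{|\mathcal Az^k|:z\in\mathbb C^n,\ \|z\|=1\}. \tag{4.3}
$$

So the real and complex spectral norms of a real symmetric Gaussian tensor agree to leading order.

### 4.2. Exact decoupling

**Theorem 4.2.** *Let $k\ge3$, and let $\mathcal B\ne0$ be a fixed symmetric tensor whose dominant Z-eigenvector is unique up to sign. There is a $\delta=\delta(\mathcal B)>0$ such that a symmetric Gaussian tensor $\mathcal A$ has the following property with high probability.*

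*Every Z-eigenvector of $\mathcal B\otimes\mathcal A$ with $|\lambda|\ge(1-\delta)\|\mathcal B\|\|\mathcal A\|$ is a Kronecker product of Z-eigenvectors of $\mathcal B$ and $\mathcal A$. In particular, $\|\mathcal B\otimes\mathcal A\|=\|\mathcal B\|\|\mathcal A\|$, and the dominant eigenpairs of $\mathcal B\otimes\mathcal A$ are exactly the products of dominant eigenpairs of the factors.*

The hypothesis holds for almost every $\mathcal B$, because it holds wherever the convex function $\mathcal B\mapsto\|\mathcal B\|$ is differentiable.

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. Normalize so that $\|\mathcal B\|=1=\mathcal Bv_*^k$, changing the sign of $\mathcal B$ if necessary.

By Theorem 4.1(a), it suffices to prove a deterministic claim. Take any sequence of symmetric tensors $\mathcal A$ of norm one such that $\|\mathcal B'\otimes\mathcal A\|\le(1+o(1))\|\mathcal B'\|$, uniformly over symmetric $\mathcal B'$ of dimension $r$. Take any eigenpairs $(\lambda,\operatorname{vec}X)$ of $\mathcal B\otimes\mathcal A$ with $|\lambda|\to1$. We claim that $\operatorname{vec}X$ is eventually a product of eigenvectors.

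**The eigenvector is nearly rank one.** The tensors $\mathcal P=\mathcal A\times_1X\cdots\times_kX$ have the fixed dimension $r$, and $|\langle\mathcal B',\mathcal P\rangle|\le(1+o(1))\|\mathcal B'\|$. So each limit point lies in the dual unit ball, which is the convex hull of the tensors $\pm v^{\otimes k}$ with $\|v\|=1$. Each limit point also has inner product $\pm1$ with $\mathcal B$. By uniqueness of $v_*$, it must be $\pm v_*^{\otimes k}$.

Thus $|\mathcal A(Xv_*)^k|\to1$, which forces $\|Xv_*\|\to1$. Splitting off the top singular triple gives

$$
X=\alpha uv^T+Y,\qquad u^TY=0,\quad Yv=0,
$$

where $\alpha\to1$, $\|Y\|_F\to0$, $v\to v_*$, and $|\mathcal Au^k|\to1$.

**Curvature of the factors.** Let $A_u$ be the compression of the matrix $\mathcal Au^{k-2}$ to $u^\perp$, and define $B_v$ in the same way. For a unit vector $w\perp u$ and a complex number $z$, the hypothesis and (4.3) give

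$$
|\mathcal A(u+zw)^k|\le(1+o(1))(1+|z|^2)^{k/2}.
$$

Average the polynomial over $\pm z$, and take $z$ real or imaginary so that its constant and quadratic terms have the same sign. For $|z|\le1$ this yields

$$
\binom k2|w^TA_uw|\,|z|^2\le\frac k2|z|^2+O(|z|^4)+o(1),
$$

uniformly in $w$. Hence $\|A_u\|\le1/\kappa+o(1)$.

We also have $\beta:=\|B_{v_*}\|<1$. To see this, take a unit $w\perp v_*$ and set $P(t)=\mathcal B(v_*\cos t+w\sin t)^k$. This trigonometric polynomial has degree at most $k$ and satisfies $|P|\le1=P(0)$. Moreover,

$$
P''(0)=-k+k\kappa\,w^TB_{v_*}w .
$$

Since $P''(0)\le0$, we get $w^TB_{v_*}w\le1/\kappa$. Bernstein's inequality $\max|P'|\le k\max|P|$, applied twice, gives $P''(0)\ge-k^2$, and by its equality case this is tight only for $P(t)=\cos kt$. That case would give another dominant eigenvector at $t=\pi/k$. So $w^TB_{v_*}w>-1$, which proves $\beta<1$.

**The remainder vanishes.** Expanding the eigenvector equation about $\alpha uv^T$ gives

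$$
\lambda X=\alpha^{k-1}(\mathcal Au^{k-1})(\mathcal Bv^{k-1})^T+\kappa\alpha^{k-2}(\mathcal Au^{k-2})\,Y\,(\mathcal Bv^{k-2})+O(\|Y\|_F^2).
$$

The error is in the Frobenius norm. It is uniform in the dimension because $\|\mathcal B\otimes\mathcal A\|$ is bounded.

Let $a$ and $b$ be the components of $\mathcal Au^{k-1}$ and $\mathcal Bv^{k-1}$ orthogonal to $u$ and $v$. Multiplying the equation by $v$ and projecting onto $u^\perp$ shows that $\|a\|=O(\|Y\|_F)$. Likewise $\|b\|=O(\|Y\|_F)$. Projecting onto $u^\perp$ on the left and $v^\perp$ on the right now gives

$$
\lambda Y=\kappa\alpha^{k-2}A_uYB_v+O(\|Y\|_F^2).
$$

Therefore $\|Y\|_F\le(\beta+o(1))\|Y\|_F$, so eventually $Y=0$. Then $a=0$ and $b=0$, which says that $u$ and $v$ are eigenvectors. ∎

### 4.3. Tensors without symmetry

A Gaussian tensor without symmetry has $\|\mathcal G\|/\sqrt{kn}\to E_k$ in probability. The upper bound is due to Dartois and McKenna (2024), and a matching lower bound is in Bates and Sohn (2025). Lemma 3.7 only needs $\eta_Q(I)\preceq I$ at the peak itself, and this gives the sharp constant here too.

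**Corollary 4.3.** *Let $k\ge3$, let $\mathcal B$ be any fixed tensor, and let $\mathcal G$ be a Gaussian tensor of dimension $n$. With high probability, $\|\mathcal B\otimes\mathcal G\|=(1+o(1))\|\mathcal B\|\,\|\mathcal G\|$.*

*Proof.* Let $\|\mathcal B\|=1$. Embed $\mathcal B$ in dimension $kr$ so that its $j$th mode uses the $j$th block of $r$ coordinates. For $X=[X_1\ \cdots\ X_k]$, (3.1) becomes

$$
f(X)=(\mathcal B\otimes\mathcal G)(\operatorname{vec}X_1,\dots,\operatorname{vec}X_k),\qquad \max|f|=k^{-k/2}\|\mathcal B\otimes\mathcal G\| .
$$

Append the tensors $n^{-1}\mathcal E_{\mathbf i}$ to the list. By (2.2), with high probability this changes $f$ by $o(1)$ uniformly on the sphere. The original $f$ satisfies $|f(X)|\le\|\mathcal B\otimes\mathcal G\|\prod_j\|X_j\|_F$. So every maximizer of the perturbed $|f|$ has $\|X_j\|_F^2=1/k+o(1)$ for all $j$.

At such a point, every unit vector $v=(v_1,\dots,v_k)$ satisfies

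$$
\langle vv^T,\eta_Q(I)\rangle\le\frac1{k\kappa}\sum_{i\ne j}\|v_j\|^2\prod_{l\ne i,j}\|X_l\|_F^2+o(1)=k^{1-k}+o(1).
$$

Divide the list by $\sqrt{(1+\varepsilon)k^{1-k}}$ and apply Lemma 3.7 with a small fixed $\delta$. Levels above $n^k$ are excluded by Markov's inequality, as in Theorem 3.8. Since $\varepsilon$ and $\delta$ are arbitrary, $\max|f|\le k^{(1-k)/2}(E_k+o(1))\sqrt n$ with high probability. Thus $\|\mathcal B\otimes\mathcal G\|\le(E_k+o(1))\sqrt{kn}$. ∎

## 5. Discussion

Nonnegativity and randomness give two separate reasons for dominant eigenpairs to decouple. A nonnegative tensor decouples with every partner. A Gaussian tensor obeys the product rule to leading order with every partner up to a dimension near $n^{1/(k-1)}$. Beyond that size, a partner can store enough of the Gaussian tensor to align with it, as the proof of Theorem 4.1(b) shows.

Our results do not cover factors of comparable size. For a deterministic partner, the restriction $r^2\log n=o(n)$ comes from the factors $n^{O(r^2)}$ in the Kac–Rice integral, and we do not know the true range of (3.10). Exact decoupling is proved only for a fixed partner, and all of our proofs use Gaussian entries.

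Theorem 4.2 answers the question of Colley et al. (2023) about new eigenvectors only near the top of the spectrum. It would be interesting to find the level at which new eigenvectors first appear.

Finally, the matrix inequality of Haagerup and Thorbjørnsen was later extended to Gaussian matrices with no Kronecker structure (Bandeira et al., 2023). Lemma 3.5 has no dependence on the dimension. This suggests looking for a similar extension for tensors, with $E_k$ in place of the edge of the semicircle law.

## Appendix A. Additional information

### A.1. Proof of Lemma 2.1

Partial fractions and (2.1) give

$$
F(s):=\int_0^\infty\frac1{s+t}\,\frac{dt}{(1+t)^2}=\frac{\varphi(s)}{(1-s)^2},\qquad \chi(s)=\frac1{F(s)}-s .
$$

The measure $dt/(1+t)^2$ has total mass one. So $sF(s)$ has a positive derivative and increases from $0$ to $1$. This proves (b) and the positivity of $\chi$.

For $\operatorname{Im}s>0$, the Cauchy–Schwarz inequality gives $|F(s)|^2\le-\operatorname{Im}F(s)/\operatorname{Im}s$. Hence $\operatorname{Im}\chi(s)\ge0$, and Loewner's theorem shows that $\chi$ is operator monotone. It is analytic and not constant, so it is strictly increasing. The limit $\chi(0+)=0$ is clear from the definition. This proves (a).

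For (c), set $a(u)=e^u-1-u$ and

$$
\ell(u)=\log\chi(e^u)=u+\log a(-u)-\log a(u).
$$

The function $\ell$ is odd. Since $(\log a)''(u)=-e^ua(-u)/a(u)^2$, we have

$$
\ell''(u)=\frac{e^ua(-u)^3-e^{-u}a(u)^3}{a(u)^2\,a(-u)^2}.
$$

For $u=3t>0$,

$$
\frac{e^{-t}a(u)-e^ta(-u)}2=\sinh2t+\sinh t-3t\cosh t=\sum_{j\text{ odd}}(2^j+1-3j)\frac{t^j}{j!}\ge0 .
$$

So $\ell''\le0$ on $(0,\infty)$. Thus $\ell'$ is even and nonincreasing in $|u|$.

Let $u_0=\log s\le0$. For $t\ge0$ we have $|u_0+t|\le|u_0-t|$. Therefore $\ell(u_0+t)+\ell(u_0-t)$ is nondecreasing in $t\ge0$, and it is at least $2\ell(u_0)$. ∎

### A.2. The integral (3.9)

Let $X$ be an $n\times r$ matrix with independent standard normal entries. Then $\det(X^TX)$ is a product of independent chi-squared variables with $n,n-1,\dots,n-r+1$ degrees of freedom. With $p=(n-r)/2$,

$$
\mathbb E\det(X^TX)^{-p}=2^{-pr}\prod_{i=0}^{r-1}\frac{\Gamma((r-i)/2)}{\Gamma((n-i)/2)} .
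$$

Since $nr-2pr=r^2$, polar coordinates show that the same expectation equals

$$
(2\pi)^{-nr/2}\,2^{r^2/2-1}\,\Gamma(r^2/2)\int_{\|X\|_F=1}\det(X^TX)^{-p}\,dX .
$$

For $r\le n/2$, Stirling's formula gives $\Gamma((n-i)/2)=(n/2e)^{n/2}n^{O(r)}$. Equating the two expressions and using $nr/2=pr+r^2/2$ proves (3.9). ∎
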